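\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ED}{\mathrm{ED}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bG}{\mathbf{\Gamma}}

\title{Interpoint Distance Based Permutation Tests\\ under Arbitrary Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic power of two sample permutation tests based on the $L^1$-norm, the $L^2$-norm, and the Gaussian and Laplacian kernels, with no assumption on the dependence among the $p$ coordinates. Mild conditions on the univariate marginals suffice once the sample size is of larger order than $\sqrt p$ for bounded kernels, or $p^{q/(2q-2)}$ for the two norms under $q$ marginal moments. Both thresholds are sharp. We obtain a power formula valid for every alternative, and necessary and sufficient conditions for consistency and for trivial power. For the $L^1$ test against distributions with equal marginals, we find the best possible bounds on the limiting power at levels up to $0.1$. They equal the nominal level exactly when the samples are asymptotically balanced. Below the threshold, the same test can be consistent even if all marginals of any given order agree. These results strengthen the growing sample power theorem of Zhu and Shao (2021), and correct it for unbalanced samples.
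\end{abstract}

\section{Introduction}

Comparisons of two groups in genomics, imaging or finance often involve thousands of variables that are tied together by common factors, latent classes or rare joint shocks. The law of a single variable can be examined from the data, but the dependence among all of them usually cannot. Formally, we observe independent samples $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$ in $\mathbb R^p$, of total size $N=n+m$, and test
\[
H_0:F=G\quad\text{versus}\quad H_A:F\ne G .
\]
Energy distance \cite{SR} and maximum mean discrepancy \cite{Gretton} both measure the departure from $H_0$ by
\[
\ED^k(F,G)=2E[k(X,Y)]-E[k(X,X')]-E[k(Y,Y')],
\]
where $k$ is a dissimilarity and $X,X'\sim F$, $Y,Y'\sim G$ are independent. The tests are usually calibrated by permutation.

Zhu and Shao \cite{ZS} studied these permutation tests in high dimension; see also \cite{CZ}. They gave sufficient conditions for consistency and for trivial power, and concluded that the tests see little beyond the univariate marginals. Their analysis needs the interpoint distances to concentrate, which is a weak dependence condition. For growing samples it also forces $N=o(\sqrt p)$, unless all their limiting variances vanish. Gao and Shao \cite{GS} allowed larger samples, and proved a null central limit theorem and sufficient conditions for consistency of a studentized test. Yan and Zhang \cite{YZ} found the exact local power of a studentized test with Euclidean kernels, in a linear model with independent innovations and bounded covariance spectrum. Two questions remain.
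\begin{itemize}
\item[1,] What is the power of the permutation test if nothing is known about the dependence?
\item[2,] How large must the sample be for such a theory to hold?
\end{itemize}

Our answers are as follows. Let $n/m\to\rho$, and write $\bar\rho=\max(\rho,1/\rho)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.
\begin{itemize}
\item[1,] Under marginal conditions only, if $N/\sqrt p\to\infty$, the power with a bounded kernel is given by two Gaussian quadratic forms, uniformly over all dependence structures. This yields necessary and sufficient conditions for consistency and for trivial power (Theorem \ref{thm:main}). For the two norms under $q$ moments, $\sqrt p$ is replaced by $p^{q/(2q-2)}$. Under weak dependence no relation between $N$ and $p$ is needed.
\item[2,] If the signal is negligible, as for the $L^1$-norm with equal marginals, and $\alpha\le0.1$, then all limit points of the power lie in
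\[
\big[\,\Phi(-\bar\rho z_\alpha),\ \Phi(-z_\alpha/\bar\rho)\,\big].
\]
Both endpoints are attained. The bound $\alpha$ asserted in Theorem 3.5 of \cite{ZS} can fail when $\rho\ne1$, even under the assumptions made there (Example \ref{ex:block}).
\item[3,] The thresholds are sharp for all four kernels. For instance, if $N=o(\sqrt p)$, then for every $r$ the $L^1$ test is consistent against some bounded distributions with identical $r$-dimensional marginals (Theorem \ref{thm:sharp}).
\end{itemize}

Approximations by Gaussian quadratic forms have been obtained before. Xu, Zhang and Wu \cite{XZW} treat squared norms of sample means under moment ratio conditions, which they show cannot be relaxed in general. Wang and Xu \cite{WX} treat the statistic of Chen and Qin \cite{CQ} with a sign-flipping calibration. They allow arbitrary covariances but require a fourth moment bound for all positive quadratic forms. Huang, Liu, Duncan and Gandy \cite{HLDG} treat general U-statistics of degree two under moment ratio conditions, and study kernel tests with fixed critical values. All these conditions restrict the joint law. Our replacement argument follows these papers. The main new ingredients are a lower bound on the variance of the kernel that holds under every dependence structure, a comparison of the tails of centered quadratic forms, and the matching counterexamples.

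\subsection{Notation}
The pooled sample is $\mathbf Z=(Z_1,\dots,Z_N)^T$, with the $X_i$ listed first. The random permutation matrices $\bG,\bG'$ are uniform, and independent of each other and of the data. We write $\Phi$ for the standard normal distribution function, $Q_{V,1-\alpha}$ for the $(1-\alpha)$th quantile of a variable or distribution $V$, $\|\cdot\|_q$ for the $L^q$ norm, and $\Delta_t$ for the point mass at $t$. Limits are taken as $N\to\infty$ with $n/m\to\rho\in(0,\infty)$. The dimension $p$ and the pair $(F,G)$ may depend on $N$. The positive constants $c,C$ may change from line to line, and do not depend on $N$ or $p$. Results of \cite{ZS} are numbered as in its arXiv version.

\section{Interpoint Distance Based Two Sample Tests}

As in \cite{ZS}, we fix two functions $\varphi,\psi$ and take
\[
k(x,y)=\varphi\{\bar\psi(x,y)\},\qquad \bar\psi(x,y)=\frac1p\sum_{u=1}^p\psi(x_u,y_u).
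\]
We require that $\psi(s,t)=\|f(s)-f(t)\|^2$ for a continuous injective map $f$ of $\mathbb R$ into a separable Hilbert space, with $f(0)=0$. We also require that $\varphi$ is a nonconstant function of the form
\[
\varphi(t)=\varphi(0)+bt+\int_{(0,\infty)}(1-e^{-st})\,\nu(ds),
\]
where $b\ge0$ and $\nu$ is a measure with $\int\min(1,s)\,\nu(ds)<\infty$. The four kernels of \cite{ZS} are included:
\[
\def\arraystretch{1.3}
\begin{array}{|c|c|c|c|}\hline
k&\psi(s,t)&f(s)&\varphi(t)\\ \hline\hline
L^2\text{-norm}&(s-t)^2&s&\sqrt t\\ \hline
\text{Gaussian}&(s-t)^2&s&-e^{-t/(2\gamma^2)}\\ \hline
\text{Laplacian}&(s-t)^2&s&-e^{-\sqrt t/\gamma}\\ \hline
L^1\text{-norm}&|s-t|&\mathbb I_{[s\wedge0,\,s\vee0]}\in L^2(\mathbb R)&t\\ \hline
\end{array}
\]

Such kernels have a standard Hilbert space representation \cite{Sej}, which we need explicitly. Put $\mathbf f(x)=p^{-1/2}(f(x_1),\dots,f(x_p))$ and
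\[
\mathcal E_s(x)=e^{-s\bar\psi(x,0)}\Big(\sqrt{(2s)^j/j!}\ \mathbf f(x)^{\otimes j}\Big)_{j\ge0},
\qquad
h(x)=\Big(\sqrt{2b}\,\mathbf f(x),\ s\mapsto\mathcal E_s(x)-\mathcal E_s(0)\Big).
\]
The second component of $h$ carries the $L^2(\nu)$ norm. Since $\ip{\mathcal E_s(x)}{\mathcal E_s(y)}=e^{-s\bar\psi(x,y)}$,
\begin{equation}\label{eq:embed}
k(x,y)=\varphi(0)+\tfrac12\|h(x)-h(y)\|^2,\qquad h(0)=0 .
\end{equation}
Throughout, $Ek(X,0)$ and $Ek(Y,0)$ are finite. Let $\Sigma_x,\Sigma_y$ be the covariance operators of $h(X),h(Y)$, and put
\[
\Sigma=\Sigma_x+\Sigma_y,\qquad \mu=Eh(X)-Eh(Y),\qquad U_i=h(Z_i)-Eh(Z_i).
\]
By \eqref{eq:embed}, $\ED^k(F,G)=\|\mu\|^2$, and for $i\ne j$,
\begin{equation}\label{eq:center}
-\ip{U_i}{U_j}=k(Z_i,Z_j)-E[k(Z_i,Z_j)|Z_i]-E[k(Z_i,Z_j)|Z_j]+Ek(Z_i,Z_j).
\end{equation}
The variances of this doubly centered kernel are $v_x=\tr\Sigma_x^2$, $v_y=\tr\Sigma_y^2$ and $v_{xy}=\tr\Sigma_x\Sigma_y$. We assume $v:=v_x+v_y>0$. The test statistic is
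\[
\ED_n^k(\mathbf Z)=\frac2{nm}\sum_{i,j}k(X_i,Y_j)-\frac1{n(n-1)}\sum_{i\ne j}k(X_i,X_j)-\frac1{m(m-1)}\sum_{i\ne j}k(Y_i,Y_j).
\]

\section{Power Analysis for Permutation Test}

Let $\widehat R$ be the empirical distribution of $\ED_n^k(\Gamma\mathbf Z)$ over all permutation matrices $\Gamma$. Let $\widetilde R$ be its analogue over the identity and $S-1$ independent uniform permutations. For either $R=\widehat R$ or $R=\widetilde R$, the power is
\[
\beta(\alpha)=P\big(\ED_n^k(\mathbf Z)>Q_{R,1-\alpha}\big),\qquad 0<\alpha<1 .
\]
We set $S=\infty$ for $\widehat R$, and let $S\to\infty$ in limit statements about $\widetilde R$.

\subsection{Local Alternatives}

The power depends on the following signal to noise ratio and pair of operators:
\[
\delta=\frac{N\,\ED^k(F,G)}{\sqrt v},\qquad
\Omega_0=\frac N{\sqrt v}\Big(\frac{\Sigma_x}n+\frac{\Sigma_y}m\Big),\qquad
\Omega_*=\frac N{\sqrt v}\Big(\frac{\Sigma_x}m+\frac{\Sigma_y}n\Big).
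\]
Put $a=N^{1/2}v^{-1/4}\mu$, so that $\|a\|^2=\delta$. For centered Gaussian vectors $A_0,A_*$ with covariances $\Omega_0,\Omega_*$, define
\[
V_0=\|a+A_0\|^2-\tr\Omega_0,\qquad V_*=\|A_*\|^2-\tr\Omega_* .
\]
These will describe the observed and the permuted statistic. The exchange of $n$ and $m$ under permutation is familiar from tests of scalar means \cite{Romano,CR}. We distinguish three classes of sequences $(F,G)$:
\begin{align*}
\mathcal H_c&=\{\delta\to\infty\},\qquad\qquad \mathcal H_l=\{\delta\to0\},\\
\mathcal H_t&=\{\delta\to0,\text{ and }\tr\Omega_0^j-\tr\Omega_*^j\to0\text{ for every integer }j\ge2\}.
\end{align*}
With $\rho_N=\max(n/m,m/n)$, we have
\begin{equation}\label{eq:order}
\Omega_0/\rho_N\preceq\Omega_*\preceq\rho_N\Omega_0,\qquad 1\le\tr\Omega_0^2\le C,\qquad 1\le\tr\Omega_*^2\le C.
\end{equation}
By the min-max principle, the ordered eigenvalues obey the same comparison. Hence $\mathcal H_t=\mathcal H_l$ when $\rho=1$. For any $\rho$, the trace condition holds if $\Sigma_x=\Sigma_y$, and its case $j=2$ says that $(\rho-1)(v_x-v_y)/v\to0$.

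Consistency on $\mathcal H_c$ needs no further assumption. It follows from a two-moment argument of the kind used in \cite{KBW}.

\begin{proposition}\label{prop:cons}
For all $n,m\ge2$, all $p$ and all $(F,G)$,
\[
1-\beta(\alpha)\le\frac C\alpha\Big(\frac1\delta+\frac1{N^2}+\frac1S\Big),
\]
where $C$ depends only on an upper bound for $\rho_N$.
\end{proposition}

\subsection{High Dimensional Large Sample Size}

Fix $q\in[2,\infty]$. Put $p_q=p^{q/(2q-2)}$, with $p_\infty=\sqrt p$.

\begin{assumption}\label{ass:marg}
There is a constant $B$ such that
\begin{itemize}
\item[(i)] $\|k(X,0)-\varphi(0)\|_q\le B$, $\|k(Y,0)-\varphi(0)\|_q\le B$ and $E\bar\psi(X,0)\le B$;
\item[(ii)] $p^{-1}\sum_{u=1}^pP\big(|x_u|\le B,\ |x_u'|\le B,\ |x_u-x_u'|\ge1/B\big)\ge1/B$.
\end{itemize}
Here $x_u,x_u'$ are the coordinates of $X,X'$.
\end{assumption}

Part (ii) says that a positive fraction of the coordinates of $X$ are nondegenerate. By Jensen's inequality, part (i) follows from the marginal conditions in the table below, where $q=\infty$ for the norms means uniformly bounded coordinates. None of these conditions restricts the dependence.
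\[
\def\arraystretch{1.4}
\begin{array}{|c|c|c|}\hline
k&\text{Sufficient condition for (i)}&p_q\\ \hline\hline
L^1\text{-norm},\ L^2\text{-norm}&p^{-1}\sum_u(E|x_u|^q+E|y_u|^q)=O(1)&p^{q/(2q-2)}\\ \hline
\text{Gaussian, Laplacian }(q=\infty)&p^{-1}\sum_uEx_u^2=O(1)&\sqrt p\\ \hline
\end{array}
\]

\begin{assumption}\label{ass:size}
At least one of the following holds.
\begin{itemize}
\item[(a)] (Arbitrary dependence) $N/p_q\to\infty$.
\item[(b)] (Weak dependence) For all $i\ne j$, $E\bar\psi(Z_i,Z_j)\ge c$ and $\|\bar\psi(Z_i,Z_j)-E\bar\psi(Z_i,Z_j)\|_4\le C/\sqrt p$.
\end{itemize}
\end{assumption}

Case (a) is our main concern, and it allows $p$ to be fixed. Case (b) allows every growth rate of $p$, including $N=o(\sqrt p)$. Its moment bound holds, for example, for $\kappa$-dependent coordinates with $\kappa$ fixed and bounded fourth moments of $\psi$. Both cases are used only to control the ratio
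\[
\varepsilon_N=\max_{i\ne j}\frac{E\ip{U_i}{U_j}^4}{N^2v^2}+\max_i\frac{E\ip{U_i}{\Sigma U_i}^2}{Nv^2}.
\]
This ratio is analogous to (2.10) of \cite{XZW} and to the first two conditions in Assumption 7 of \cite{ZS}. The third condition there, which forces a normal limit, is not needed.

\begin{proposition}\label{prop:var}
Under Assumption \ref{ass:marg},
\[
c/p\le v\le C,\qquad \varepsilon_N\le C\{p_q/N+(p_q/N)^2\},
\]
with constants depending only on $B,q,\varphi,\psi$. If Assumption \ref{ass:size}(b) also holds, then $v\le C/p$ and $\varepsilon_N\le C/N$.
\end{proposition}

We now state the main result.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{ass:marg} and \ref{ass:size} hold or, more generally, that $\varepsilon_N\to0$.
\begin{itemize}
\item[1,] \emph{[\textbf{Consistency}]} $\beta(\alpha)\to1$ for every $\alpha\in(0,1)$ if and only if $(F,G)\in\mathcal H_c$.
\item[2,] \emph{[\textbf{Power Limit}]}
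\begin{itemize}
\item[(i)] For every $\alpha\in(0,1)$, with no restriction on $\delta$,
\[
\beta(\alpha)-P(V_0>Q_{V_*,1-\alpha})\to0 .
\]
\item[(ii)] If $(F,G)\in\mathcal H_l$ and $0<\alpha\le0.1$, then
\[
\Phi(-\bar\rho z_\alpha)\le\liminf\beta(\alpha)\le\limsup\beta(\alpha)\le\Phi(-z_\alpha/\bar\rho).
\]
\end{itemize}
\item[3,] \emph{[\textbf{Trivial Power}]} $\limsup\beta(\alpha)\le\alpha$ for every $\alpha\in(0,1)$ if and only if $(F,G)\in\mathcal H_t$. In that case $\beta(\alpha)\to\alpha$.
\end{itemize}
\end{thm}

Since the theorem holds along every sequence, the convergence in part 2(i) under Assumption \ref{ass:size}(a) is uniform over all pairs that satisfy Assumption \ref{ass:marg} with a given $B$.

\begin{remark}\label{rem:normal}
Proposition \ref{prop:var} gives $cN\,\ED^k\le\delta\le CN\sqrt p\,\ED^k$, and the upper bound has the right order under Assumption \ref{ass:size}(b). In that case, consistency at all levels is equivalent to $N\sqrt p\,\ED^k\to\infty$. By comparison, the consistency class of \cite{ZS} requires a discrepancy of constant order.

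The limits of $V_0$ and $V_*$ need not be normal. If $\|\Sigma\|_{\rm op}=o(\sqrt v)$, Lyapunov's theorem reduces part 2(i) to
\[
\beta(\alpha)=\Phi\Big(\frac{\delta-z_\alpha\sigma_*}{\sigma_0}\Big)+o(1),\qquad \sigma_0^2=2\tr\Omega_0^2,\quad\sigma_*^2=2\tr\Omega_*^2 .
\]
\end{remark}

For the $L^1$-norm, $h=\sqrt2\,\mathbf f$. Thus $\mu$ depends only on the univariate marginals, and $\Sigma_x,\Sigma_y$ only on the bivariate marginals. This gives the next result.

\begin{corollary}\label{cor:l1}
Let $k$ be the $L^1$-norm, and let Assumptions \ref{ass:marg} and \ref{ass:size} hold. If $F$ and $G$ have the same univariate marginals, then the bounds in part 2(ii) of Theorem \ref{thm:main} hold for $\alpha\le0.1$. If in addition $\rho=1$, or the bivariate marginals agree, then $\beta(\alpha)\to\alpha$ for every $\alpha$.
\end{corollary}

\subsection{High Dimensional Medium Sample Size}

We next show that Assumption \ref{ass:size}(a) cannot be weakened.

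\begin{thm}\label{thm:sharp}
Fix $q\in[2,\infty]$.
\begin{itemize}
\item[(i)] Let $k$ be the $L^1$-norm, let $r\ge2$ be an integer, and suppose $N=O(p_q)$. For all $\alpha,\epsilon\in(0,1)$, there is a sequence $(F,G)$ that satisfies Assumption \ref{ass:marg}, has identical $r$-dimensional marginals, and has $\liminf\beta(\alpha)\ge1-\epsilon$. If $N=o(p_q)$, one such sequence has $\beta(\alpha)\to1$ for every $\alpha$.
\item[(ii)] Let $k$ be the $L^2$-norm, or let $q=\infty$ and $k$ be the Gaussian or Laplacian kernel. If $N=o(p_q)$, there is a sequence in $\mathcal H_l$ that satisfies Assumption \ref{ass:marg} and has $\beta(\alpha)\to1$ for every $\alpha$.
\end{itemize}
\end{thm}

The sequences in (i) belong to $\mathcal H_t$. So for the $L^1$-norm, the conclusions of Theorem \ref{thm:main} hold for all sequences satisfying Assumption \ref{ass:marg} \emph{if and only if} $N/p_q\to\infty$.

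\section{An Explicit Example}

\begin{example}\label{ex:block}
Let $k$ be the $L^1$-norm and let $p\to\infty$. Take $X$ uniform on $\{0,1\}^p$. To generate $Y$, divide the coordinates into blocks of size $\kappa=o(p)$, the last one possibly shorter, and fill each block with copies of one fair bit, independently over blocks. The univariate marginals agree, so $\delta=0$.

We may identify $h(x)$ with $\sqrt{2/p}\,x$. Then $2p\Sigma_x$ is the identity, and $2p\Sigma_y$ is block diagonal with blocks of ones. Hence
\[
v_x=v_{xy}=\frac1{4p},\qquad v_y\sim\frac\kappa{4p},\qquad \frac{\|\Sigma\|_{\rm op}}{\sqrt v}=O\big(\sqrt{\kappa/p}\big).
\]
Assumption \ref{ass:marg} holds with $q=\infty$. Assumption \ref{ass:size} holds if $\kappa$ is fixed or $N/\sqrt p\to\infty$. In either case Remark \ref{rem:normal} gives
\begin{equation}\label{eq:block}
\beta(\alpha)=\Phi\left(-z_\alpha\sqrt{\frac{\rho^2+2\rho+\kappa}{1+2\rho+\kappa\rho^2}}\right)+o(1).
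\end{equation}
If $\kappa\to\infty$, the limit is $\Phi(-z_\alpha/\rho)$. Exchanging $F$ and $G$ gives $\Phi(-\rho z_\alpha)$. So both bounds in part 2(ii) of Theorem \ref{thm:main} are attained.

Now take $\kappa=2$ and $N=o(\sqrt p)$. This is Example 4.4(i) of \cite{ZS} with all coordinates paired, and it satisfies the assumptions of the trivial power statement in Theorem 3.5 there. Yet the limit in \eqref{eq:block} exceeds $\alpha$ whenever $\rho>1$ and $\alpha<1/2$. For $\rho=7/3$ and $\alpha=0.05$, it equals $\Phi(-z_{0.05}\sqrt{109/149})\approx0.080$. The proof in \cite{ZS} identifies the limiting variances of the observed and permuted statistics, but these differ by the exchange of $\rho$ and $1/\rho$.
\end{example}

\section{Discussion and Conclusion}

For bounded nondegenerate coordinates with equal marginals, $p\to\infty$ and $\alpha\le0.1$, the largest limiting power of the $L^1$ test over all dependence structures is $1$ when $N=o(\sqrt p)$. It is $\Phi(-z_\alpha/\bar\rho)<1/2$ when $N/\sqrt p\to\infty$. Zhu and Shao \cite{ZS} recommend this test for detecting marginal differences. Our results justify that use under arbitrary dependence when the samples are balanced and above the threshold. If either requirement is dropped, differences in dependence alone can raise the rejection rate above $\alpha$.

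We have not treated fixed sample sizes, data-dependent bandwidths, or the pairs $(\varphi,\psi)$ allowed in \cite{ZS} that fall outside the class of Section 2. The restriction $\alpha\le0.1$ comes from the proof of Lemma \ref{lem:mono}, and we have not determined the largest admissible level.

\appendix
\section{Technical Details}

\subsection{Proof of Proposition \ref{prop:cons}}\label{sec:decomp}

Dividing $k$ by $\sqrt v$ changes neither the test nor $\delta,a,\Omega_0,\Omega_*,\varepsilon_N$. So here and in Sections \ref{sec:inv} and \ref{sec:main} we take $v=1$. Then $E\ip{U_i}{U_j}^2\le1$ for $i\ne j$, the operators $\Sigma_x,\Sigma_y$ have norm at most one, and $\|\mu\|^2=\delta/N$.

A permutation $\Gamma$ divides the indices into groups of sizes $n$ and $m$. Put $w_{ii}=0$. For $i\ne j$, let $w_{ij}=w_{ij}(\Gamma)$ be $N/\{n(n-1)\}$ if both indices lie in the first group, $N/\{m(m-1)\}$ if both lie in the second, and $-N/(nm)$ otherwise. Then $|w_{ij}|\le C/N$, and every row sums to zero. By \eqref{eq:embed},
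\[
T(\Gamma):=N\,\ED_n^k(\Gamma\mathbf Z)=\sum_{i\ne j}w_{ij}\ip{h(Z_i)}{h(Z_j)}.
\]
The sum is unchanged if $Eh(Y)$ is subtracted from $h$. With $r_i=\sum_{j\le n}w_{ij}$, this gives
\begin{equation}\label{eq:decomp}
T(\Gamma)=\underbrace{\sum_{i\ne j}w_{ij}\ip{U_i}{U_j}}_{=:D(\Gamma)}+2\sum_ir_i\ip\mu{U_i}+\|\mu\|^2\sum_{i\le n}r_i .
\end{equation}
Terms of $D(\Gamma)$ with different unordered index pairs are uncorrelated, so $ED(\Gamma)^2\le C$.

For the identity $I$, we have $r_i=N/n$ if $i\le n$ and $r_i=-N/m$ otherwise. Therefore
\begin{equation}\label{eq:obs}
ET(I)=\delta,\qquad\var T(I)\le C(1+\delta).
\end{equation}
For a uniform permutation, exchangeability and the zero row sums give
\[
Ew_{12}w_{13}=-\frac{Ew_{12}^2}{N-2}=O(N^{-3}),\qquad Ew_{12}w_{34}=-\frac{2Ew_{12}w_{13}}{N-3}=O(N^{-4}).
\]
Expanding the squares, we get $Er_i^2\le C/N$ and $E(\sum_{i\le n}r_i)^2\le C$. Thus
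\begin{equation}\label{eq:perm}
E\{T(\bG)-D(\bG)\}^2\le C(\delta/N+\delta^2/N^2),\qquad ET(\bG)^2\le C(1+\delta^2/N^2).
\end{equation}

If the test accepts, a fraction at least $\alpha$ of the permuted statistics is at least $T(I)$. So either $T(I)\le\delta/2$, or a fraction at least $\alpha$ of them exceeds $\delta/2$. The expected fraction exceeding $\delta/2$ is at most $1/S+4ET(\bG)^2/\delta^2$. By \eqref{eq:obs}, \eqref{eq:perm} and Markov's inequality,
\[
1-\beta(\alpha)\le\frac{C(1+\delta)}{\delta^2}+\frac1\alpha\Big(\frac1S+\frac C{\delta^2}+\frac C{N^2}\Big).
\]
This proves the claim for $\delta\ge1$. For $\delta<1$ it is trivial. \qed

\subsection{Proof of Proposition \ref{prop:var}}

\emph{Bounds on $v$.} We have $\sqrt{v_x}\le\tr\Sigma_x\le E\|h(X)\|^2\le2B$, and likewise for $v_y$. For the lower bound, we construct a linear image of $h(X)$ that has dimension $O(p)$ and total variance bounded away from zero.

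If $b>0$, let $\omega(x)=1$. Otherwise choose a compact interval $J\subset(0,\infty)$ with $\nu(J)>0$, and let $\omega(x)=\int_Je^{-s\bar\psi(x,0)}\nu(ds)$. In both cases, $\omega(x)(1,\mathbf f(x))$ is a constant vector plus the image of $h(x)$ under a linear map of norm at most $C$. For $b>0$ this is clear. For $b=0$, the map integrates over $J$ the component $j=0$ of $\mathcal E_s(x)-\mathcal E_s(0)$, and $(2s)^{-1/2}$ times its component $j=1$. This map is bounded by the Cauchy--Schwarz inequality.

Let $\mathcal D=\{(s,t):|s|,|t|\le B,\ |s-t|\ge1/B\}$. The set $\{f(s)-f(t):(s,t)\in\mathcal D\}$ is compact and does not contain $0$. So there is an orthogonal projection $\Pi$ of finite rank $d$, depending only on $f$ and $B$, with $\|\Pi f(s)-\Pi f(t)\|\ge c$ on $\mathcal D$. Define
\[
\zeta(x)=\omega(x)\big(1,\ p^{-1/2}\Pi f(x_1),\dots,p^{-1/2}\Pi f(x_p)\big)\in\mathbb R^{1+dp}.
\]
The covariance matrix of $\zeta(X)$ is $\mathcal L\Sigma_x\mathcal L^*$ for a linear map with $\|\mathcal L\|_{\rm op}\le C$. Applying the Cauchy--Schwarz inequality to its eigenvalues,
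\begin{equation}\label{eq:trace}
\tfrac12E\|\zeta(X)-\zeta(X')\|^2=\tr\mathcal L\Sigma_x\mathcal L^*\le\sqrt{1+dp}\,\|\mathcal L\Sigma_x\mathcal L^*\|_{\rm HS}\le C\sqrt{p\,v_x}.
\end{equation}
Write $\omega=\omega(X)$ and $\omega'=\omega(X')$. Then $\|\zeta(X)-\zeta(X')\|^2=p^{-1}\sum_uK_u$, where
\[
K_u=(\omega-\omega')^2+\|\omega\Pi f(x_u)-\omega'\Pi f(x_u')\|^2 .
\]
On the event $(x_u,x_u')\in\mathcal D$,
\[
c\,\omega\le\|\omega\Pi f(x_u)-\omega\Pi f(x_u')\|\le\Big(1+\sup_{|t|\le B}\|f(t)\|\Big)\sqrt{K_u}.
\]
Moreover, $\omega\ge c$ outside the event $\bar\psi(X,0)>2B^2$, which has probability at most $1/(2B)$. Assumption \ref{ass:marg}(ii) therefore gives
\[
p^{-1}\sum_uEK_u\ge c\Big(\frac1B-\frac1{2B}\Big).
\]
Together with \eqref{eq:trace}, this yields $v_x\ge c/p$.

\emph{The bound on $\varepsilon_N$.} Let $q'=q/(q-1)\in[1,2]$, so that $p_q=p^{q'/2}$. H\"older's inequality gives
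\[
E\xi^2\le(E\xi)^{2-q'}\|\xi\|_q^{q'}\qquad\text{for }\xi\ge0 .
\]
By \eqref{eq:embed} and Assumption \ref{ass:marg}(i), the $L^q$ norm of $\|U_i\|^2$ is at most $8B$. For $\xi=\ip{U_i}{U_j}^2/v$, we have $E\xi\le1$ and, by independence, $\|\xi\|_q\le64B^2/v\le Cp$. For $\xi=\ip{U_i}{\Sigma U_i}/v$, we have $E\xi\le2$. Since $\|\Sigma\|_{\rm op}\le2\sqrt v$, we also have $\|\xi\|_q\le16B/\sqrt v\le C\sqrt p$. Hence $\varepsilon_N\le C(p^{q'}/N^2+p^{q'/2}/N)$.

\emph{Weak dependence.} As $\varphi$ is concave and increasing, for $e\ge c$ and $t\ge0$,
\[
|\varphi(t)-\varphi(e)|\le\frac{\varphi(e)-\varphi(0)}e\,|t-e|\le C|t-e|.
\]
Take $e=E\bar\psi(Z_i,Z_j)$. By \eqref{eq:center},
\[
\|\ip{U_i}{U_j}\|_4\le4\|k(Z_i,Z_j)-\varphi(e)\|_4\le C/\sqrt p .
\]
In particular $v\le C/p$. The conditional Jensen inequality gives $E\ip{U_i}{\Sigma U_i}^2\le4\max_{j\ne i}E\ip{U_i}{U_j}^4\le C/p^2$. Since $v\ge c/p$, we get $\varepsilon_N\le C/N$. \qed

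\subsection{Gaussian Quadratic Forms}

We use two published results about a standard Gaussian vector $\xi$ in $\mathbb R^d$.
\begin{itemize}
\item (Carbery and Wright \cite{CW}) If $g\ne0$ is a polynomial of degree at most two, then $P(|g(\xi)|\le\epsilon\|g(\xi)\|_2)\le C\sqrt\epsilon$ for all $\epsilon>0$, with $C$ absolute.
\item (Ehrhard \cite{Ehr}) For convex sets $K_0,K_1$ of positive measure and $0<s<1$,
\[
\Phi^{-1}P(\xi\in sK_0+(1-s)K_1)\ge s\,\Phi^{-1}P(\xi\in K_0)+(1-s)\,\Phi^{-1}P(\xi\in K_1).
\]
Applied to sublevel sets, this shows that $z_V(t):=\Phi^{-1}P(V\le t)$ is concave whenever $V$ is a convex function of $\xi$. The value $-\infty$ is allowed.
\end{itemize}

By a \emph{form} we mean $V=\|a+A\|^2-\tr\Omega$, where $A$ is a centered Gaussian vector in a Hilbert space with covariance $\Omega\ne0$. Its mean is $\|a\|^2$ and its variance is $2\tr\Omega^2+4\ip a{\Omega a}$. By finite dimensional approximation in $L^2$, $z_V$ is concave and
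\begin{equation}\label{eq:anti}
\sup_tP\big(|V-t|\le\epsilon\sqrt{\var V}\big)\le C\sqrt\epsilon .
\end{equation}
If $a=0$, then $V$ has the law of $V(\lambda):=\sum_{j\ge1}\lambda_j(\xi_j^2-1)$, where $\lambda$ lists the eigenvalues of $\Omega$ and the $\xi_j$ are independent standard normal variables. Its cumulant of order $j\ge2$ is then $2^{j-1}(j-1)!\,\tr\Omega^j$.

\begin{lemma}\label{lem:limits}
Consider a sequence of forms with bounded means, and with variances bounded away from $0$ and $\infty$. It is tight. The distribution function $L$ of any subsequential limit is continuous, is less than one everywhere, and is strictly increasing on $\{L>0\}$.
\end{lemma}

\begin{proof}
Tightness is clear, and continuity follows from \eqref{eq:anti}. By continuity there exist $t_0<t_1$ with $L(t_0),L(t_1)\in(0,1)$. For any such pair and any $t>t_1$, concavity gives
\[
z_V(t)\le z_V(t_1)+\frac{t-t_1}{t_1-t_0}\{z_V(t_1)-z_V(t_0)\}.
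\]
Passing to the limit shows that $L(t)<1$. If $L(t_0)=L(t_1)$, it also shows that $L$ is constant on $[t_1,\infty)$, which is impossible.
\end{proof}

The next lemma compares centered forms. There is no pointwise comparison, because $\xi_j^2-1$ takes both signs. Differentiation in the weights is a device of Sz\'ekely and Bakirov \cite{SB}. Fogarty \cite{Fog} uses Ehrhard's inequality in a related way, to compare ordered Gaussian laws on a fixed convex set above the median. Here the centering makes the set move with the covariance.

\begin{lemma}\label{lem:mono}
Let $\lambda,\lambda'$ be nonzero summable sequences with $0\le\lambda_j\le\lambda_j'$ for all $j$. If $P(V(\lambda')>t)\le0.1$, then $P(V(\lambda)>t)\le P(V(\lambda')>t)$.
\end{lemma}

\begin{proof}
Both laws are continuous. By approximation, it suffices to treat finite sums with an added independent term $\tau\xi_0$, $\tau>0$, and with $0.11$ in place of $0.1$. So let $V=\tau\xi_0+\sum_{j\le d}\lambda_j(\xi_j^2-1)$ and $H(\lambda)=P(V>t)$. Put
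\[
L_j(t)=E[\xi_j^2\,\mathbb I_{\{V\le t\}}].
\]
This is the distribution function of the variable obtained from $V$ by replacing $\xi_j^2$ with an independent $\chi_3^2$ variable. That variable is a convex function of a Gaussian vector. Hence $z=\Phi^{-1}\circ L_j$ is concave, and it is smooth because $\tau>0$.

Let $\chi$ be the characteristic function of $V$. That of $L_j$ is $\chi(u)/(1-2\mathrm iu\lambda_j)$, and
\[
\frac{\partial\chi(u)}{\partial\lambda_j}=2\lambda_j(\mathrm iu)^2\frac{\chi(u)}{1-2\mathrm iu\lambda_j}.
\]
The factor $e^{-\tau^2u^2/2}$ in $\chi$ justifies differentiating the inversion formula, which gives
\begin{equation}\label{eq:deriv}
\frac{\partial H}{\partial\lambda_j}=-2\lambda_jL_j''(t)=2\lambda_j\,\Phi'(z(t))\,\{z(t)z'(t)^2-z''(t)\}.
\end{equation}
Suppose $H(\lambda)\le0.12$. Since $P(|\xi_j|>1.55)>0.12$,
\[
1-L_j(t)=E[\xi_j^2\,\mathbb I_{\{V>t\}}]\le E[\xi_j^2\,\mathbb I_{\{|\xi_j|>1.55\}}]=2\Phi(-1.55)+3.1\,\Phi'(1.55)<0.494 .
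\]
Thus $z(t)>0$, and \eqref{eq:deriv} is nonnegative for every $j$. Along the segment from $\lambda'$ to $\lambda$, the function $H$ starts at a value at most $0.11$ and is nonincreasing as long as it is at most $0.12$. It is therefore nonincreasing on the whole segment.
\end{proof}

\begin{lemma}\label{lem:range}
Let $s\ge1$, and let $\lambda,\lambda^*$ be nonzero, nonnegative summable sequences with $\lambda_j/s\le\lambda_j^*\le s\lambda_j$ for all $j$. If $P(V(\lambda^*)>t)=\alpha\le0.1$, then
\[
\Phi(-sz_\alpha)\le P(V(\lambda)>t)\le\Phi(-z_\alpha/s).
\]
\end{lemma}

\begin{proof}
Let $z=z_{V(\lambda)}$. The variable $z(V(\lambda))$ is standard normal and $EV(\lambda)=0$, so $z(0)\ge0$ by Jensen's inequality. This observation is due to Kwapie\'n \cite{Kw}. Concavity now gives
\begin{equation}\label{eq:star}
z(u)\ge z(su)/s\qquad\text{for all }u\in\mathbb R .
\end{equation}
By Lemma \ref{lem:mono}, $P(V(\lambda/s)>t)\le\alpha$, that is, $z(st)\ge z_\alpha$. Then \eqref{eq:star} gives $z(t)\ge z_\alpha/s$.

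Next, $P(V(s\lambda)>t)\ge\alpha$, since otherwise Lemma \ref{lem:mono} would give $P(V(\lambda^*)>t)<\alpha$. Thus $z(t/s)\le z_\alpha$, and \eqref{eq:star} gives $z(t)\le sz_\alpha$.
\end{proof}

\subsection{Limits of the Observed and Permuted Statistics}\label{sec:inv}

Recall that $v=1$. Let $W_1,\dots,W_N$ be independent centered Gaussian vectors, independent of everything else, where $W_i$ has the covariance of $U_i$. The first lemma is a Lindeberg replacement, as in \cite{XZW,WX,HLDG}. A spectral truncation removes the need for a separate condition on the linear term.

\begin{lemma}\label{lem:lind}
Let $|c_{ij}|\le M/N$ with $c_{ij}=c_{ji}$, let $|d_i|\le M/\sqrt N$, and let $\|a\|\le M$. Define
\[
\mathcal P(u_1,\dots,u_N)=\sum_{i\ne j}c_{ij}\ip{u_i}{u_j}+\sum_id_i\ip a{u_i}.
\]
Then $|Ee^{\mathrm i\mathcal P(U)}-Ee^{\mathrm i\mathcal P(W)}|\le C\varepsilon_N^{1/6}$, where $C$ depends only on $M$.
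\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon_N$ and $g(u)=\ip u{\Sigma u}$. We may assume $\varepsilon\le1$. Since $\max_iEg(U_i)\ge\max(v_x,v_y)\ge1/2$, we have $\varepsilon\ge1/(4N)$. Let each $\widetilde U_i$ be either $U_i$ or $W_i$. Gaussian moment formulas give $Eg(W_i)^2\le3\{Eg(W_i)\}^2\le12$ and $E\ip{\widetilde U_i}{W_j}^4\le3Eg(\widetilde U_i)^2$ for $i\ne j$. So for every such choice,
\begin{equation}\label{eq:hybrid}
Eg(\widetilde U_i)^2\le CN\varepsilon,\qquad E\ip{\widetilde U_i}{\widetilde U_j}^4\le CN^2\varepsilon\quad(i\ne j).
\end{equation}

Put $\tau=\varepsilon^{1/3}$. Let $a_1$ be the projection of $a$ on the eigenspaces of $\Sigma$ with eigenvalues at least $\tau$. Then $E(\sum_id_i\ip{a-a_1}{\widetilde U_i})^2\le C\tau$. Replacing $a$ by $a_1$ thus changes each characteristic function by at most $C\sqrt\tau$. Note also that $\ip{a_1}u^2\le M^2g(u)/\tau$.

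Now replace the $U_i$ by the $W_i$ one at a time. At step $i$, the part of $\mathcal P$ that involves the $i$th vector is
\[
\eta_i=d_i\ip{a_1}{\widetilde U_i}+2\sum_{j\ne i}c_{ij}\ip{\widetilde U_i}{\widetilde U_j}.
\]
Given the other vectors, the first two moments of $\eta_i$ are the same for $\widetilde U_i=U_i$ and $\widetilde U_i=W_i$. By Taylor's formula, the error of this step is at most the sum of $E|\eta_i|^3/6$ over the two choices.

Given $\widetilde U_i$, the terms of the sum over $j$ are independent and centered. Hence $E\eta_i^2\le C/N$, and by \eqref{eq:hybrid},
\[
E\eta_i^4\le\frac{C\,Eg(\widetilde U_i)^2}{N^2\tau^2}+\frac C{N^4}\sum_{j\ne i}E\ip{\widetilde U_i}{\widetilde U_j}^4+\frac{C\,Eg(\widetilde U_i)^2}{N^2}\le\frac{C\varepsilon}{N\tau^2}.
\]
So $E|\eta_i|^3\le(E\eta_i^2\,E\eta_i^4)^{1/2}\le C\sqrt\varepsilon/(N\tau)$. The total error is at most $C(\sqrt\tau+\sqrt\varepsilon/\tau)\le C\varepsilon^{1/6}$.
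\end{proof}

\begin{lemma}\label{lem:power}
Suppose that along a subsequence $\varepsilon_N\to0$, $\delta$ is bounded, and $V_0,V_*$ converge in law to distribution functions $L_0,L_*$. Then, along this subsequence, both $\beta(\alpha)$ and $P(V_0>Q_{V_*,1-\alpha})$ converge to $1-L_0(L_*^{-1}(1-\alpha))$, for every $\alpha\in(0,1)$.
\end{lemma}

\begin{proof}
For a permutation $\Gamma$, let $e_i=\sqrt N/n$ on its first group and $e_i=-\sqrt N/m$ on its second. Put $A(\Gamma)=\sum_ie_iW_i$. For $i\ne j$ we have $w_{ij}=e_ie_j+O(N^{-2})$. Also $\var(\sum_ie_i^2\|W_i\|^2)\le2\sum_ie_i^4\le C/N$. Therefore
\begin{equation}\label{eq:gauss}
\sum_{i\ne j}w_{ij}\ip{W_i}{W_j}=\|A(\Gamma)\|^2-E\|A(\Gamma)\|^2+O_{L^2}(N^{-1/2}),
\end{equation}
uniformly over fixed $\Gamma$.

\emph{The observed statistic.} The vector $A(I)$ has covariance $\Omega_0$, and $r_i=\sqrt N e_i$ for the identity. If $U$ is replaced by $W$ in \eqref{eq:decomp}, the linear term becomes $2\ip a{A(I)}$, and the constant term is $\|a\|^2$. So Lemma \ref{lem:lind}, applied at each argument of the characteristic function, and \eqref{eq:gauss} show that $T(I)$ converges in law to $L_0$.

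\emph{Two permuted statistics.} Let $e_i,e_i'$ correspond to $\bG,\bG'$, and define the $2\times2$ matrices
\[
M_x=\sum_{i\le n}(e_i,e_i')^T(e_i,e_i'),\qquad M_y=\sum_{i>n}(e_i,e_i')^T(e_i,e_i').
\]
We have $Ee_i^2=N/(nm)$. Each diagonal entry is an affine function, with slope $O(1/N)$, of a hypergeometric variable, so its variance is $O(1/N)$. Since $\sum_ie_i=0$, we have $Ee_ie_j=O(N^{-2})$ for $i\ne j$. So each off-diagonal entry has second moment at most $\sum_{i,j}(Ee_ie_j)^2=O(1/N)$. Consequently,
\begin{equation}\label{eq:gram}
M_x-\frac NmI_2\overset p\to0,\qquad M_y-\frac NnI_2\overset p\to0 .
\end{equation}
Given $\bG$ and $\bG'$, the pair $(A(\bG),A(\bG'))^T$ has the law of
\[
M_x^{1/2}(G_1,G_2)^T+M_y^{1/2}(G_3,G_4)^T,
\]
where $G_1,\dots,G_4$ are independent centered Gaussian vectors with covariances $\Sigma_x,\Sigma_x,\Sigma_y,\Sigma_y$. The two conditionally centered squared norms are linear combinations of the variables $\ip{G_j}{G_l}-E\ip{G_j}{G_l}$. These have variance at most two, and the coefficients are continuous in the bounded matrices $M_x,M_y$. By \eqref{eq:gram}, replacing the matrices by $(N/m)I_2$ and $(N/n)I_2$ changes the centered squared norms by $o_p(1)$. After this replacement they are independent copies of $V_*$.

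Apply Lemma \ref{lem:lind} conditionally on the permutations, with $c_{ij}=s\,w_{ij}(\bG)+s'w_{ij}(\bG')$ and $d_i=0$, for fixed real $s,s'$. Together with \eqref{eq:gauss} and \eqref{eq:perm}, this shows that $(T(\bG),T(\bG'))$ converges in law to $L_*\otimes L_*$.

\emph{Critical values.} We use Hoeffding's argument \cite{Hoef}. For each $t$,
\[
E\widehat R(t/N)=P(T(\bG)\le t)\to L_*(t),\qquad E\widehat R(t/N)^2=P(T(\bG)\le t,\,T(\bG')\le t)\to L_*(t)^2 .
\]
Thus $\widehat R(t/N)\overset p\to L_*(t)$. The same holds for $\widetilde R$, because $E\{\widetilde R(t/N)-\widehat R(t/N)\}^2\le C/S$. By \eqref{eq:order} and Lemma \ref{lem:limits}, $L_*$ has a unique $(1-\alpha)$th quantile and $L_0$ is continuous. Hence $NQ_{R,1-\alpha}$ converges to that quantile in probability, and $Q_{V_*,1-\alpha}$ converges to it too. Slutsky's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

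By Proposition \ref{prop:var}, Assumptions \ref{ass:marg} and \ref{ass:size} imply $\varepsilon_N\to0$. Call a subsequence \emph{regular} if $\delta$ converges to a finite limit $\delta_\infty$ and $V_0,V_*$ converge in law to some $L_0,L_*$. By Lemma \ref{lem:limits}, every subsequence has a further subsequence that is regular or has $\delta\to\infty$.

1, Sufficiency follows from Proposition \ref{prop:cons}. If $\delta\not\to\infty$, take a regular subsequence. Choose $t$ with $L_0(t)\ge1/2$ and $L_*(t)>0$. By Lemma \ref{lem:limits}, $\alpha=1-L_*(t)$ lies in $(0,1)$ and $t=L_*^{-1}(1-\alpha)$. By Lemma \ref{lem:power}, $\beta(\alpha)\to1-L_0(t)\le1/2$ along the subsequence.

2, (i) Along regular subsequences this is Lemma \ref{lem:power}. If $\delta\to\infty$, then $\beta(\alpha)\to1$. Also $P(V_0>Q_{V_*,1-\alpha})\to1$, since the quantile is bounded, $EV_0=\delta$ and $\var V_0\le C(1+\delta)$.

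(ii) Let $\lambda,\lambda^*$ be the decreasing sequences of eigenvalues of $\Omega_0,\Omega_*$. If $\delta\to0$, then $V_0$ differs by $o_p(1)$ from a variable distributed as $V(\lambda)$. By (i) and \eqref{eq:anti},
\[
\beta(\alpha)=P\big(V(\lambda)>Q_{V(\lambda^*),1-\alpha}\big)+o(1).
\]
By \eqref{eq:order}, Lemma \ref{lem:range} applies with $s=\rho_N$, and $\rho_N\to\bar\rho$.

3, Consider first a regular subsequence with $\delta_\infty=0$. Then $L_0,L_*$ are the limit laws of $V(\lambda),V(\lambda^*)$. By \eqref{eq:order}, the moment generating functions of these variables are uniformly bounded near zero. So their cumulants converge and determine the limits. Along such a subsequence, therefore,
\begin{equation}\label{eq:cum}
L_0=L_*\iff\tr\Omega_0^j-\tr\Omega_*^j\to0\ \text{ for all }j\ge2 .
\end{equation}
If $(F,G)\in\mathcal H_t$, then \eqref{eq:cum} and Lemma \ref{lem:power} give $\beta(\alpha)\to\alpha$.

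Conversely, suppose $\limsup\beta(\alpha)\le\alpha$ for all $\alpha$. Then $\delta$ is bounded, by Proposition \ref{prop:cons}. Take any regular subsequence. Lemma \ref{lem:power} with $\alpha=1-L_*(t)$ gives $L_0(t)\ge L_*(t)$ whenever $L_*(t)>0$, and the inequality is trivial for other $t$. As the variances are bounded, the means of $L_0$ and $L_*$ are $\delta_\infty$ and $0$. Hence
\[
0\le\delta_\infty=\int\{L_*(t)-L_0(t)\}\,dt\le0 .
\]
So $\delta_\infty=0$ and $L_0=L_*$ along every regular subsequence. By \eqref{eq:cum}, $(F,G)\in\mathcal H_t$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Both constructions start from a detectable pair $(F^\circ,G^\circ)$ and add components that are too rare to be sampled, in the spirit of Bahadur and Savage \cite{BS}. Quantities with a circle refer to $(F^\circ,G^\circ)$. Note that $p\to\infty$ and $p_q^{1-1/q}=\sqrt p$.

(i) Take $\eta\in(0,1)$ and a constant $K\ge2$. Put $\theta=\eta/N$ and $\Lambda=K\theta^{-1/q}$. The constants $c,C$ below do not depend on $\eta$ or $K$.

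Let $\ell_0,\dots,\ell_r$ be the Lagrange polynomials for the nodes $j/r$, $0\le j\le r$. Then $\ell_0(\theta)=1+O(\theta)$, and $\ell_j(\theta)=O(\theta)$ for $j\ge1$. Every polynomial $g$ of degree at most $r$ satisfies $g(\theta)=\sum_j\ell_j(\theta)g(j/r)$. So the positive measures
\[
\Delta_\theta+\sum_j\max\{-\ell_j(\theta),0\}\Delta_{j/r}\qquad\text{and}\qquad\sum_j\max\{\ell_j(\theta),0\}\Delta_{j/r}
\]
have the same moments of orders $0,\dots,r$. Normalize them to probability measures $\pi_F,\pi_G$ on $[0,1]$. Then $\pi_F\{\theta\}\ge1-C\theta$ and $\pi_G\{0\}\ge1-C\theta$, and the common mean is at most $C\theta$.

To generate $F$, draw $\Theta\sim\pi_F$ and let the $u$th coordinate be $b_u+\Lambda b_u'$. Here, given $\Theta$, the variables $b_u\sim\text{Bernoulli}(1/2)$ and $b_u'\sim\text{Bernoulli}(\Theta)$ are all independent. Generate $G$ in the same way from $\pi_G$. The law of any $r$ coordinates depends only on the first $r$ moments of $\Theta$, so the $r$-dimensional marginals agree. Each coordinate has $L^q$ norm at most $1+CK$, and equals $b_u$ with probability $1-o(1)$. So Assumption \ref{ass:marg} holds for large $N$, with $B$ depending only on $K$ and $r$.

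Let $F^\circ,G^\circ$ correspond to $\Theta=\theta$ and $\Theta=0$. The samples from $(F,G)$ and $(F^\circ,G^\circ)$ can be coupled to coincide with probability at least $1-CN\theta=1-C\eta$. The marginal distribution functions $F_1^\circ,G_1^\circ$ differ by $\theta$ on $[1,\Lambda)$, so
\[
\ED^k(F^\circ,G^\circ)=2\int\{F_1^\circ(t)-G_1^\circ(t)\}^2dt\ge2\theta^2(\Lambda-1)\ge\theta^2\Lambda .
\]
The coordinates are independent under $F^\circ$ and $G^\circ$. Hence $\Sigma_x^\circ,\Sigma_y^\circ$ are block diagonal with $p$ blocks, each of trace at most $(1+2\theta\Lambda)/p$. Since $\theta\Lambda\to0$, we have $0<v^\circ\le C/p$ for large $N$. Therefore
\[
\delta^\circ\ge cN\theta^2\Lambda\sqrt p\ge cK\eta^2(p_q/N)^{1-1/q}.
\]
Proposition \ref{prop:cons} and the coupling give
\[
1-\beta(\alpha)\le C\eta+\frac C{\alpha K\eta^2}\Big(\frac N{p_q}\Big)^{1-1/q}+o(1).
\]
If $N=O(p_q)$, choose $\eta$ small and then $K$ large. If $N=o(p_q)$, take $K=2$ and $\eta=(N/p_q)^{(1-1/q)/3}$.

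(ii) Choose $\theta$ with $N\theta\to0$ and $p_q\theta\to\infty$, and put $\Lambda=2\theta^{-1/q}$. Then $\theta\Lambda\le2$ and $\theta\Lambda\sqrt p=2(p_q\theta)^{1-1/q}\to\infty$. So there are positive numbers $d_N\to0$ with
\[
N\sqrt p\,d_N\to\infty,\qquad Nd_N/(\theta\Lambda)\to0 .
\]
Let $F^\circ$ be uniform on $\{0,1\}^p$, and let $G^\circ$ have independent Bernoulli$(t)$ coordinates. The quantity $\ED^k(F^\circ,G^\circ)$ is continuous in $t$ and vanishes at $t=1/2$. At $t=3/4$ it converges to $\varphi(1/2)-\varphi(3/8)>0$, by the law of large numbers. For large $N$ we can thus choose $t\in[1/2,3/4]$ to make it equal to $d_N$. This pair satisfies Assumptions \ref{ass:marg} and \ref{ass:size}(b). Proposition \ref{prop:var} gives $0<v^\circ\le C/p$, so $\delta^\circ\to\infty$.

With $x_0=(\Lambda,\dots,\Lambda)$, define
\[
F=(1-\theta)F^\circ+\theta\Delta_{x_0},\qquad G=(1-\theta)G^\circ+\theta\Delta_{x_0}.
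\]
Every coordinate has $L^q$ norm at most $3$, and Assumption \ref{ass:marg} holds. Since $N\theta\to0$, a coupling and Proposition \ref{prop:cons} give $\beta(\alpha)\to1$ for every $\alpha$.

It remains to bound $\delta$. We have $\ED^k(F,G)=(1-\theta)^2d_N$. With $\mu_0=h(x_0)-\int h\,dF^\circ$, the covariance of the mixture satisfies $\Sigma_x\succeq\theta(1-\theta)\,\mu_0\otimes\mu_0$. Moreover,
\[
\|\mu_0\|^2=\ED^k(\Delta_{x_0},F^\circ)\ge2\varphi\{(\Lambda-1)^2\}-\varphi(1)-\varphi(0)\ge\varphi\{(\Lambda-1)^2\}-\varphi(0)\ge c\Lambda .
\]
The last step holds for $\varphi(t)=\sqrt t$ because $\Lambda\ge2$, and for the other two kernels because $\Lambda=2$. Thus $\sqrt v\ge c\theta\Lambda$, and $\delta\le CNd_N/(\theta\Lambda)\to0$. \qed

\end{document}
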